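\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\DD}{\ensuremath{\mathsf{DD}}}
\newcommand{\MLi}{\ensuremath{\mathcal{ML}(\DD)}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\PS}{\textup{\textsc{PSpace}}}
\newcommand{\EXPT}{\textup{\textsc{ExpTime}}}

\begin{document}

\title{A Short Proof of the Complexity Bounds\\
for Modal Definite Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complexity Bounds for Modal Definite Descriptions}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the complexity classification, due to Wałęga and
Zawidzki, for the basic modal logic with definite descriptions. Over the class
of all frames, satisfiability is \EXPT{}-complete, and it is \PS{}-complete if
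all descriptions are Boolean. The two upper bounds were obtained separately,
one from a game and the other from a decision procedure for a counting logic.
We derive both from one elementary lemma, which fixes at most two witnesses per
description and then eliminates Hintikka sets. \EXPT{}-hardness takes a single
occurrence of the description operator and no induction. The only results that
we import are two classical lower bounds for the basic modal logic.
\end{abstract}

\section{Introduction}

A \emph{definite description} picks out an object by a property which no other
object has. In propositional modal logic the objects are worlds, and Wałęga and
Zawidzki~\cite{WZ} proposed to refer to them with formulas $@_\delta\chi$, read
as `exactly one world satisfies $\delta$, and this world satisfies $\chi$'.
Their main theorem on the resulting logic \MLi{} classifies its satisfiability
problem over arbitrary frames. The problem is \PS{}-complete if all descriptions
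$\delta$ are Boolean, and \EXPT{}-complete in general~\cite[Theorems~4
and~5]{WZ}. They also studied the expressive power of \MLi{}, a topic pursued
further by Wałęga~\cite{W} and not considered here.

The original proof consists of three separate arguments. Membership in \PS{}
goes through a two-player game, related to the one for hybrid logic~\cite{ABM},
whose winning strategies are turned into models. Membership in \EXPT{} goes
through a translation into modal logic with counting. The translation is
immediate, but it leaves the work to the \EXPT{} upper bound for that stronger
logic~\cite{Tobies}. Finally, \EXPT{}-hardness is shown by a recursive
translation of formulas with the universal modality. This involves a normal
form, an auxiliary world, and an induction for each direction.

Related bounds are known for description logics. Artale et al.~\cite{AMOW}
reduce reasoning with definite descriptions to reasoning with nominals and the
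universal role. Sochański, Wałęga, and Zawidzki~\cite{SWZ} show that concept and
ontology satisfiability are \EXPT{}-complete for two extensions of
$\mathcal{ALC}$ with definite descriptions.

We prove the whole classification in two steps:
\begin{enumerate}
\item We characterise satisfiability by a procedure which deletes Hintikka sets
in rounds (Lemma~\ref{lem:main}). Linearly many rounds suffice for Boolean
descriptions, which gives \PS{}, and exponentially many suffice in general,
which gives \EXPT{}. Thus one model construction replaces both the game and the
appeal to counting logic.

\item We obtain \EXPT{}-hardness from the fact that $@_{\alpha\to s}\alpha$ says
precisely that $\alpha$ holds everywhere and $s$ holds exactly once
(Lemma~\ref{lem:all}). The reduction neither rewrites the input formulas nor
changes the frame.
\end{enumerate}

The tools are classical. Elimination of Hintikka sets is due to
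Pratt~\cite{Pratt}, and depth-first search in polynomial space goes back to
Ladner~\cite{Ladner}; see also~\cite[Chapter~6]{BRV}. Fixing the Hintikka sets
of distinguished worlds in advance is the opening move of the games
in~\cite{ABM,WZ}. Treating uniquely realised types separately is familiar from
two-variable logic~\cite{GKV}. As we recall it, the hardness proof
in~\cite{SWZ} internalises axioms by essentially the device of our second step.
We have not rechecked that proof, and we claim no priority for the device. Our
main contribution is the first step, which makes the two upper bounds instances
of one short argument.

Section~\ref{sec:logic} fixes the notation and states the two imported results.
Section~\ref{sec:complexity} contains the proof, and
Section~\ref{sec:conclusions} records its by-products.

\section{Logic of Definite Descriptions}\label{sec:logic}

We begin by recalling the logic from~\cite{WZ}. Its formulas are built from
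propositional variables $p$ according to
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\lor\varphi \mid \Diamond\varphi
\mid @_\varphi\varphi ,
\]
with $\top$, $\land$, and $\to$ defined as usual. Formulas without $@$ are
\emph{basic}, and formulas with neither $@$ nor $\Diamond$ are \emph{Boolean}.
In $@_\delta\chi$ we call $\delta$ the \emph{description}, and we count both
$\delta$ and $\chi$ as subformulas. We write $\sub(\varphi)$ for the set of
subformulas of $\varphi$, and $\DD(\varphi)$ for the set of all descriptions in
$\varphi$, including nested ones. The \emph{modal depth} $\md(\varphi)$ is the
greatest number of nested diamonds in $\varphi$. In particular,
$\md(@_\delta\chi)=\max\{\md(\delta),\md(\chi)\}$.

A \emph{model} $\M=(W,R,V)$ consists of a non-empty set $W$ of worlds, an
arbitrary relation $R\subseteq W\times W$, and a set $V(p)\subseteq W$ for each
variable $p$. A variable $p$ holds in the worlds of $V(p)$, Boolean connectives
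are classical, and
\begin{align*}
\M,w&\models\Diamond\chi &&\text{iff}&&
  \M,v\models\chi \text{ for some $v$ with } (w,v)\in R,\\
\M,w&\models @_\delta\chi &&\text{iff}&&
  \text{exactly one $v\in W$ satisfies $\delta$, and this $v$ satisfies $\chi$.}
\end{align*}
A formula is \emph{satisfiable} if it holds in some world of some model.

Our reductions start from the following two facts, where hardness is with
respect to polynomial-time many-one reductions.
\begin{description}
\item[(F1)] Satisfiability of basic formulas is \PS{}-hard~\cite{Ladner}.
\item[(F2)] It is \EXPT{}-hard to decide, given basic formulas $\alpha$ and
$\beta$, whether there is a model in which $\alpha$ holds in every world and
$\beta$ holds in some world~\cite{Spaan,Hem}.
\end{description}
The second fact is the standard lower bound for global consequence in the modal
logic $\mathsf{K}$, and its proof goes back to Fischer and Ladner~\cite{FL}.

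\section{Computational Complexity}\label{sec:complexity}

We first characterise satisfiability, and then we read off the complexity for
Boolean and for arbitrary descriptions. Throughout, $\varphi$ is an
\MLi{}-formula, $n=|\sub(\varphi)|$, and $d=\md(\varphi)$.

\begin{definition}
A \emph{Hintikka set} is a set $H\subseteq\sub(\varphi)$ such that
\begin{itemize}
\item $\neg\psi\in H$ iff $\psi\notin H$, for all $\neg\psi\in\sub(\varphi)$,
\item $\psi\lor\chi\in H$ iff $\psi\in H$ or $\chi\in H$, for all
$\psi\lor\chi\in\sub(\varphi)$.
\end{itemize}
We write $H\rightsquigarrow H'$ if $\chi\in H'$ implies $\Diamond\chi\in H$, for
all $\Diamond\chi\in\sub(\varphi)$.
\end{definition}

To evaluate $@_\delta\chi$ in a model, it is enough to see two worlds satisfying
$\delta$, or all of them if there are fewer. A small sample of worlds therefore
determines the values of all such formulas. Further worlds do no harm, provided
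that they satisfy only descriptions which already occur twice in the sample.
In the next definition these further worlds receive the index $0$.

\begin{definition}
A \emph{sample} is a sequence $H_1,\dots,H_m$ of Hintikka sets, possibly with
repetitions, such that $1\le m\le 2n$ and $\varphi\in H_1$. For
$\delta\in\DD(\varphi)$ we let $I(\delta)=\{i\mid\delta\in H_i\}$. A
\emph{candidate} for this sample is a pair $(i,H)$, where $0\le i\le m$ and $H$
is a Hintikka set, such that
\begin{description}
\item[(C1)] if $i>0$, then $H=H_i$,
\item[(C2)] if $i=0$, then $|I(\delta)|\ge2$ for all
$\delta\in H\cap\DD(\varphi)$,
\item[(C3)] for all $@_\delta\chi\in\sub(\varphi)$, we have $@_\delta\chi\in H$
iff $I(\delta)=\{j\}$ for some $j$ with $\chi\in H_j$.
\end{description}
\end{definition}

Repetitions matter. For example, $p\land\neg@_p p$ is satisfiable, but only in
models with two worlds satisfying $p$, and these worlds agree on all its
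subformulas.\footnote{The game in the arXiv version of~\cite{WZ} (Definition~2
there) overlooks this case. Its rules put $@_p p$ into any initial Hintikka set
containing $p$, so Eloise has no opening move for this formula. The theorem
itself is unaffected, as our proof shows.}

It remains to take care of diamonds, which we do by repeatedly deleting the
candidates that lack a successor they need.

\begin{definition}\label{def:rounds}
Given a sample, let $C_0$ be the set of its candidates. Let $C_{k+1}$ consist of
those $(i,H)\in C_k$ such that for every $\Diamond\chi\in H$ there is
$(i',H')\in C_k$ with $\chi\in H'$ and $H\rightsquigarrow H'$. The sample
\emph{survives $k$ rounds} if $(i,H_i)\in C_k$ for all $i\in\{1,\dots,m\}$.
\end{definition}

The form of the descriptions affects only the number of rounds that we need.

\begin{lemma}\label{lem:main}
Let $\ell=0$ if all descriptions in $\varphi$ have modal depth $0$, and let
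$\ell=2^n+2n$ otherwise. Then $\varphi$ is satisfiable if and only if some
sample survives $\ell+d$ rounds.
\end{lemma}

\begin{proof}
Assume that $\M,w_1\models\varphi$. For each world $w$, let $H(w)$ be the
Hintikka set of all subformulas of $\varphi$ true in $w$. For each
$\delta\in\DD(\varphi)$, mark two worlds satisfying $\delta$, or all of them if
there are fewer than two. List $w_1$ and the marked worlds as $w_1,\dots,w_m$,
each world once, and put $H_i=H(w_i)$. This is a sample, as
$|\DD(\varphi)|<n$. By the choice of the marked worlds,
\begin{itemize}
\item if $|I(\delta)|\ge2$, then $\delta$ holds in at least two worlds,
\item if $|I(\delta)|\le1$, then $\delta$ holds exactly in the worlds $w_i$ with
$i\in I(\delta)$.
\end{itemize}
Let $c(w_i)=(i,H_i)$, and let $c(w)=(0,H(w))$ if $w$ is not listed. Every $c(w)$
satisfies (C1) by definition, (C2) by the second item, and (C3) by both items.
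Hence all $c(w)$ are in $C_0$. If they are all in $C_k$, then they are all in
$C_{k+1}$, because each $\Diamond\chi\in H(w)$ is witnessed by a successor $v$
of $w$, for which $\chi\in H(v)$ and $H(w)\rightsquigarrow H(v)$. So the sample
survives any number of rounds.

Conversely, assume that $H_1,\dots,H_m$ survives $\ell+d$ rounds, and let
$W=C_\ell$. For $w\in W$, let $H(w)$ be the second component of $w$, and let
$r(w)$ be the largest $k\in\{0,\dots,d\}$ with $w\in C_{\ell+k}$. The pairs
$x_i=(i,H_i)$ are distinct elements of $W$ with $r(x_i)=d$. Moreover,
\begin{equation}\label{eq:depth}
\md(\delta)\le r(w)\qquad\text{for all $\delta\in\DD(\varphi)$ and $w\in W$.}
\end{equation}
This is trivial if $\ell=0$. Otherwise $|C_0|\le\ell$, and the sequence
$C_0\supseteq C_1\supseteq\cdots$ is constant from its first repetition on. It
is thus constant from $C_\ell$ on, and so $r(w)=d$ for all $w\in W$.

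Define $\M=(W,R,V)$ by $V(p)=\{w\in W\mid p\in H(w)\}$ and
\[
R=\{(w,v)\in W\times W\mid H(w)\rightsquigarrow H(v)
\text{ and } r(v)\ge r(w)-1\}.
\]
We show by induction on $\psi\in\sub(\varphi)$ that, for all $w\in W$ with
$\md(\psi)\le r(w)$,
\[
\M,w\models\psi\quad\text{iff}\quad\psi\in H(w).
\]
For variables this is the definition of $V$, and for $\neg$ and $\lor$ it
follows from the definition of a Hintikka set.

Let $\psi=\Diamond\chi$. As $\md(\chi)\le r(w)-1$, the inductive hypothesis
applies to $\chi$ in every $R$-successor of $w$. If $\M,w\models\Diamond\chi$,
then $\chi\in H(v)$ for some successor $v$, and $H(w)\rightsquigarrow H(v)$
yields $\Diamond\chi\in H(w)$. Now let $\Diamond\chi\in H(w)$. Since
$w\in C_{\ell+r(w)}$ and $r(w)\ge1$, there is
$v\in C_{\ell+r(w)-1}\subseteq W$ with $\chi\in H(v)$ and
$H(w)\rightsquigarrow H(v)$. Then $(w,v)\in R$ and $\M,v\models\chi$, so
$\M,w\models\Diamond\chi$.

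Let $\psi=@_\delta\chi$. By~\eqref{eq:depth} and the inductive hypothesis,
$\delta$ holds exactly in those $v\in W$ for which $\delta\in H(v)$. If
$|I(\delta)|\ge2$, then $\delta$ holds in two of the worlds $x_i$, so $\psi$ is
false in $w$, and also $\psi\notin H(w)$ by (C3). If $|I(\delta)|\le1$, then by
(C1) and (C2) $\delta$ holds exactly in the worlds $x_i$ with $i\in I(\delta)$.
The inductive hypothesis applies to $\chi$ in these worlds, since $r(x_i)=d$.
Hence $\M,w\models\psi$ iff $I(\delta)=\{j\}$ for some $j$ with $\chi\in H_j$,
which by (C3) is equivalent to $\psi\in H(w)$.

Finally, $\varphi\in H(x_1)$ and $r(x_1)=d$, so $\M,x_1\models\varphi$.
\qed
\end{proof}

For Boolean descriptions there are only $d$ rounds, so we can test membership in
the sets $C_k$ recursively, without storing them.

\begin{theorem}\label{thm:pspace}
The satisfiability problem for \MLi{}-formulas in which all descriptions are
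Boolean is \PS{}-complete.
\end{theorem}

\begin{proof}
Hardness follows from (F1). For membership, by Lemma~\ref{lem:main} it suffices
to go through all samples, each written with $O(n^2)$ bits, and to test whether
$(i,H_i)\in C_d$ for all $i$. Membership in $C_0$ is checked directly from
(C1)--(C3). To test whether $(i,H)\in C_{k+1}$, we first test whether
$(i,H)\in C_k$. Then, for each $\Diamond\chi\in H$, we go through the pairs
$(i',H')$ with $\chi\in H'$ and $H\rightsquigarrow H'$, looking for one in
$C_k$. Successive calls reuse the same space. The recursion has depth $d\le n$,
and each level stores only two pairs, a subformula, and a counter, so the space
used is polynomial.
\qed
\end{proof}

Arbitrary descriptions are harder, because they can force a modal formula to
hold throughout a model.

\begin{lemma}\label{lem:all}
For any \MLi{}-formula $\alpha$ and variable $s$, we have
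$\M,w\models @_{\alpha\to s}\alpha$ if and only if $\alpha$ holds in every world
of $\M$ and $s$ holds in exactly one.
\end{lemma}

\begin{proof}
Suppose that $\alpha$ fails in some world. This world satisfies $\alpha\to s$
but not $\alpha$, so both sides are false. If $\alpha$ holds everywhere, then
$\alpha\to s$ holds exactly where $s$ does, so both sides say that $s$ holds in
exactly one world.
\qed
\end{proof}

\begin{theorem}\label{thm:exptime}
The satisfiability problem for arbitrary \MLi{}-formulas is \EXPT{}-complete.
\end{theorem}

\begin{proof}
There are $2^{O(n^2)}$ samples, each with at most $2^n+2n$ candidates. For each
sample we compute $C_0,\dots,C_{\ell+d}$ explicitly, following
Definition~\ref{def:rounds}. This takes time $2^{O(|\varphi|^2)}$ in total, and
it decides satisfiability by Lemma~\ref{lem:main}.

For hardness, we map an instance $\alpha,\beta$ of the problem in (F2) to
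\[
\beta\land @_{\alpha\to s}\alpha ,
\]
where $s$ occurs in neither $\alpha$ nor $\beta$. By Lemma~\ref{lem:all}, in any
model of this formula $\alpha$ holds everywhere and $\beta$ holds somewhere.
Conversely, if $\alpha$ holds everywhere in a model and $\beta$ holds in $w$,
we reset $V(s)$ to $\{w\}$. This does not affect $\alpha$ or $\beta$, so by
Lemma~\ref{lem:all} the formula holds in $w$.
\qed
\end{proof}

This completes the proof of the classification. We note that the reduction does
not depend on starting from (F2) rather than, as in~\cite{WZ}, from the full
logic with the universal modality $\A$ (`in every world'). For a formula
$\theta$ of that logic, obtain $\theta^*$ by replacing recursively each $\A\psi$
with $@_{p_\psi}\psi^*$, where $p_\psi$ is fresh. Let $\alpha$ be the
conjunction of the corresponding formulas
$@_{p_\psi}\top\land(@_{p_\psi}\psi^*\to\psi^*)$. If $\alpha$ holds everywhere,
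then each $@_{p_\psi}\psi^*$ is equivalent to $\A\psi^*$, and so $\theta^*$ is
equivalent to $\theta$. Moreover, we can make $\alpha$ hold everywhere in any
model by placing each $p_\psi$ in a single world, chosen to falsify $\psi$ if
possible. Hence $\theta$ is satisfiable iff
$\theta^*\land @_{\alpha\to s}\alpha$ is, for a fresh $s$.

\section{Conclusions}\label{sec:conclusions}

We have reproved that, over arbitrary frames, satisfiability in \MLi{} is
\PS{}-complete for Boolean descriptions and \EXPT{}-complete in general. In the
model construction the two cases differ only in the reason for
inequality~\eqref{eq:depth}. Descriptions must be evaluated correctly in every
world. This is automatic if they contain no diamonds, and otherwise we secure it
by running the elimination to its end.

The argument gives slightly more than the two theorems state. The \PS{} upper
bound covers all descriptions of modal depth $0$, even those with nested
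occurrences of $@$. Every satisfiable formula with $n$ subformulas has a model
with at most $2^n+2n$ worlds. Finally, \EXPT{}-hardness holds already for
formulas with one occurrence of $@$. Our model construction does not preserve
conditions on the accessibility relation, so upper bounds over restricted
classes of frames would need further arguments.

\begin{thebibliography}{99}

\bibitem{ABM}
Areces, C., Blackburn, P., Marx, M.: A road-map on complexity for hybrid logics.
In: Proc.\ of CSL, pp.~307--321 (1999)

\bibitem{AMOW}
Artale, A., Mazzullo, A., Ozaki, A., Wolter, F.: On free description logics with
definite descriptions. In: Proc.\ of KR (2021). arXiv:2106.15513

\bibitem{BRV}
Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press
(2001)

\bibitem{FL}
Fischer, M.J., Ladner, R.E.: Propositional dynamic logic of regular programs.
J.~Comput.\ Syst.\ Sci.\ \textbf{18}(2), 194--211 (1979)

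\bibitem{GKV}
Gr\"adel, E., Kolaitis, P.G., Vardi, M.Y.: On the decision problem for
two-variable first-order logic. Bull.\ Symb.\ Log.\ \textbf{3}(1), 53--69 (1997)

\bibitem{Hem}
Hemaspaandra, E.: The price of universality. Notre Dame J.\ Formal Log.\
\textbf{37}(2), 174--203 (1996)

\bibitem{Ladner}
Ladner, R.E.: The computational complexity of provability in systems of modal
propositional logic. SIAM J.\ Comput.\ \textbf{6}(3), 467--480 (1977)

\bibitem{Pratt}
Pratt, V.R.: Models of program logics. In: Proc.\ of FOCS, pp.~115--122 (1979)

\bibitem{SWZ}
Sochański, M., Wałęga, P.A., Zawidzki, M.: Description logics with two types of
definite descriptions: Complexity, expressiveness, and automated deduction.
In: Proc.\ of AAAI (2026)

\bibitem{Spaan}
Spaan, E.: Complexity of Modal Logics. Ph.D. thesis, University of Amsterdam
(1993)

\bibitem{Tobies}
Tobies, S.: Complexity Results and Practical Algorithms for Logics in Knowledge
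Representation. Ph.D. thesis, RWTH Aachen (2001)

\bibitem{W}
Wałęga, P.A.: Expressive power of definite descriptions in modal logics.
In: Proc.\ of KR (2024)

\bibitem{WZ}
Wałęga, P.A., Zawidzki, M.: Hybrid modal operators for definite descriptions.
In: Proc.\ of JELIA (2023). Cited in the version arXiv:2410.10439 (2024)

\end{thebibliography}

\end{document}
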